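# ALTERNATING REGRESSION WITH MATRIX COVARIATES: A SPECTRAL THRESHOLD FOR RANDOM SPARSE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A bilinear regression with $p_0$ active rows and $q_0$ active columns has about $p_0+q_0$ parameters, yet the general guarantees for tractable estimators require about $p_0q_0$ observations. We study this gap for matrix normal covariates with arbitrary row and column correlation matrices, when the coefficients have random locations and Gaussian amplitudes. We give an explicit threshold $n^*$ that depends only on the two spectra and the variances of the amplitudes. At a bounded noise level, and up to logarithmic factors, an alternating ridge and Lasso estimator predicts accurately in polynomial time from $n^*+p_0+q_0$ observations. It needs no restricted eigenvalue condition and no knowledge of the covariances. Conversely, suppose that the sample size and $p_0+q_0$ are both below $n^*$ by logarithmic factors. Then no procedure made of logarithmically many alternating steps and a polynomial of logarithmic degree improves appreciably on the zero predictor. Independent covariates maximize $n^*$, and one common factor carrying a fixed share of the variance brings it down to the order of $p_0+q_0$.

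*Key words and phrases:* Alternating minimization, computational threshold, Lasso, low-degree polynomials, matrix normal distribution, ridge regression.

## 1. Introduction

Many studies record a matrix for each subject, such as an image, a set of spectra, or the readings of a sensor array. Zhao and Leng (2014) related a scalar response to a $p\times q$ covariate through

$$Y_i=\alpha^TX_i\beta+\varepsilon_i,\qquad i=1,\ldots,n,\tag{1.1}$$

where $\alpha$ has $p_0$ nonzero entries and $\beta$ has $q_0$. Their structured Lasso penalizes $\|\alpha\|_1\|\beta\|_1$ and is computed by updating the two factors in turn. Its guarantees concern the global minimizer of a nonconvex criterion. Like those for the Lasso after vectorization, they are governed by $p_0q_0$. Zhao and Leng left tractable formulations and faster rates as open problems. The underlying question is when a tractable method can work with a sample size near $p_0+q_0$.

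Most later work treats covariates with independent entries. Oymak et al. (2015) showed that exhaustive search needs about $p_0+q_0$ observations, while combinations of the usual convex penalties do no better than one of them alone. The norms of Richard, Obozinski and Vert (2014) do better but are NP-hard to compute. Lee, Wu and Bresler (2018) reached the parameter count by alternating minimization when each factor has a dominant entry, and Geppert, Krahmer and Stöger (2019) weakened that requirement. For related models with additive noise, Brennan, Bresler and Huleihel (2018) gave evidence that the gap is intrinsic. Closest to our results, Bahmani and Romberg (2016) and Foucart et al. (2020) removed the gap, for all sparse signals, with special nested designs chosen by the experimenter.

In observational data the design cannot be chosen, and its rows and columns are usually correlated. For vector covariates, correlation is known as a source of computational difficulty (Zhang, Wainwright and Jordan (2014); Kelner et al. (2024)). We show that in (1.1), for generic coefficients, it has the opposite effect, and we quantify the effect for every pair of correlation matrices. The answer is the number $n^*$ in (2.2). Above it, an alternating estimator succeeds in polynomial time. Below it, provided $n^*$ is well above $p_0+q_0$, a class of procedures containing short alternating schemes and low-degree polynomials fails. The two bounds agree up to logarithmic factors.

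Low-degree polynomials are a standard proxy for efficient estimators (Schramm and Wein (2022)). For additive Gaussian noise and product priors, they have been shown to match message passing (Montanari and Wein (2025); Li (2026); Fu et al. (2026)). Tsirkas, Wang and Zadik (2026) treated additive models with nonnegative cumulants. These results do not cover our setting. The regression may be noiseless, and whitening the covariates makes the coordinates of the signal dependent. Our lower bound uses only an exponential moment of the overlap between two draws from the prior.

Section 2 gives the model, the threshold and the estimator. Section 3 states the main results, and Section 4 the lemmas behind them. Examples are in Section 5 and comments in Section 6. Proofs are collected in the Appendix.

## 2. Alternating Ridge and Lasso

Let $p,q\ge2$, $p_0\le p$ and $q_0\le q$. In (1.1), take

$$X_i=\Sigma_1^{1/2}Z_i\Sigma_2^{1/2},\qquad \varepsilon_i\sim N(0,\sigma^2),\qquad\sigma\ge0,$$

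where the $Z_i$ have standard normal entries and all these variables are independent. The matrices $\Sigma_1,\Sigma_2$ are positive semidefinite with unit diagonal. They are otherwise arbitrary and may be singular. Write

$$\|w\|_\Sigma^2=w^T\Sigma w,\qquad \mathrm{cor}(w,w')=\frac{w^T\Sigma w'}{\|w\|_\Sigma\|w'\|_\Sigma},$$

with $\Sigma=\Sigma_1$ for row factors and $\Sigma=\Sigma_2$ for column factors. An unmarked norm is Euclidean or Frobenius.

Fix a *profile* $\omega_{11}\ge\cdots\ge\omega_{1p_0}>0$ with sum one. The row factor is

$$\alpha=\frac{\tilde\alpha}{\|\tilde\alpha\|_{\Sigma_1}},\qquad\tilde\alpha=\sum_{j=1}^{p_0}\omega_{1j}^{1/2}g_je_{I_j},\tag{2.1}$$

where the $g_j$ are standard normal, the $I_j$ are uniform on $\{1,\ldots,p\}$, and all are independent. The column factor $\beta$ is drawn independently in the same way from a profile $\omega_{21}\ge\cdots\ge\omega_{2q_0}$. Both are independent of the covariates and the errors. A profile with equal entries is called *flat*. Probabilities include the draw of $(\alpha,\beta)$ unless stated otherwise.

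We measure an estimate by its excess prediction error

$$R(\hat\Theta)=\|\Sigma_1^{1/2}(\hat\Theta-\alpha\beta^T)\Sigma_2^{1/2}\|^2,$$

so that $R(0)=1$. Put $\ell=\log(pq)$ and $\bar n=n/(1+\sigma^2)$. The letters $c,C$ denote positive absolute constants.

Let $\pi_{1l}$ and $\pi_{2l}$ be the eigenvalues of $\Sigma_1/p$ and $\Sigma_2/q$. For $k=1,2$, define

$$F_k(s)=\sum_l\frac{s\pi_{kl}^2}{1+s\pi_{kl}},\qquad G_k(s)=\sum_j\omega_{kj}1\{s\omega_{kj}>1\},\qquad\psi_k(s)=s\{F_k(s)+G_k(s)\}.$$

Informally, $F_k(s)$ and $G_k(s)$ are the shares of a factor that ridge regression and the Lasso can learn at effective sample size $s$. The threshold is

$$n^*=\sup_{0<s\le p_0,\ 0<t\le q_0}\ \frac{st}{1+\psi_1(s)+\psi_2(t)}.\tag{2.2}$$

Clearly $n^*\le p_0q_0$.

We now describe the estimator. Given $\epsilon\in(0,1/2)$, set $\eta=\epsilon/(C_0\ell)$ for a large absolute constant $C_0$. Add an independent $N(0,1)$ variable to each response. Split the sample into $\lceil12\ell\rceil$ batches of size $m=\lfloor n/\lceil12\ell\rceil\rfloor$, and reserve the last batch.

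A *row step* with penalty $\mathcal P$ starts from a vector $v\in R^q$ and uses the next two batches. On the first, it rescales $v$ so that the average of $(e_1^TX_iv)^2$ equals 2. On the second, it computes

$$u\in\arg\min_w\ \frac1m\sum_i(Y_i-w^TX_iv)^2+\mathcal P(w).\tag{2.3}$$

A *column step* is defined symmetrically. A *run* proceeds as follows.

(1) Choose indices $i,j$, and powers of two $s,t,N,\hat p,\hat q$ between 1 and $pq/\eta^3$. Set $u=e_i$ and $v=e_j$.

(2) At most $3\ell$ times, do one of the following:

- make a row step with penalty $(p/s)\|w\|^2$ or $\eta^4N\|w\|_1^2/(st)$, and double $t$;
- make a column step with penalty $(q/t)\|w\|^2$ or $\eta^4N\|w\|_1^2/(st)$, and double $s$.

(3) In either order, make a row step with penalty $\eta^5\|w\|_1^2/\hat p$ and a column step with penalty $\eta^5\|w\|_1^2/\hat q$. Return $uv^T$.

We carry out all possible runs and discard any in which a rescaling is undefined. The estimator $\hat\Theta$ is the output with the smallest squared error on the reserved batch.

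Each problem (2.3) is a convex quadratic program, and a squared $\ell_1$ penalty gives a point on the Lasso path. Since $4^{3\ell}$ is a power of $pq$, the number of runs is polynomial in $pq$ and $\log(1/\epsilon)$. The only inputs are the data and $\epsilon$.

## 3. Theoretical Properties

### 3.1. Bounds on the prediction error

**Theorem 1.** *In the model of Section 2, let the correlation matrices and the profiles be arbitrary. If*

$$\bar n\ge(C_0\ell/\epsilon)^{21}\,(n^*+p_0+q_0),$$

*then $R(\hat\Theta)\le\epsilon$ with probability at least $1-\epsilon$.*

We have not tried to reduce the exponent. Under an eigenvalue condition, a standard refinement then gives a rate governed by $p_0+q_0$.

**Corollary 1.** *Assume the conditions of Theorem 1 with $\epsilon\le1/4$. Suppose also that $\sigma$ is known and that all eigenvalues of $\Sigma_1,\Sigma_2$ are at least $\kappa>0$. For an integer $K\ge1$, put*

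$$\zeta=\frac{CK(p_0+q_0)\log(pqK/\epsilon)}{\kappa n}.$$

*If $\zeta(1+\sigma^2)\le1/16$, then $K$ alternating Lasso steps on a second sample of size $n$, started from $\hat\Theta$, give $R\le6\zeta\sigma^2+2^{-K}$ with probability at least $1-2\epsilon$.*

### 3.2. Necessary conditions

A *$(T,D)$-procedure* knows $\Sigma_1,\Sigma_2,\sigma$ and the profiles. It may be randomized, and it has three stages.

(a) It receives all responses and $T$ bits of advice. The advice may depend in any way on the draw of the coefficients, but not on the covariates or the errors.

(b) In each of $T$ rounds it chooses $u\in R^p$ and $v\in R^q$, and receives $X_i^Tu$ and $X_iv$ for all $i$.

(c) It outputs a matrix whose entries are polynomials of degree at most $D$ in all entries of $X_1,\ldots,X_n$.

The vectors in (b) and the polynomial coefficients in (c) are arbitrary measurable functions of what has been received. Stage (b) therefore covers alternating methods with any loss, any penalty and unlimited computation within each step. The advice covers the selection, by an oracle who knows the coefficients, of one of $2^T$ starting points. Taking $T=0$ includes all low-degree estimators.

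**Theorem 2.** *For each $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$ with the following property. In the model of Section 2, let the correlation matrices and the profiles be arbitrary, and let $T\ge0$ and $D\ge1$. If*

$$\bar n+p_0+q_0\le\frac{n^*}{C_\epsilon D^3\ell^2(T+\ell)},$$

*then every $(T,D)$-procedure has $\mathbb ER\ge1-\epsilon$.*

The successful run in the proof of Theorem 1 is itself a $(T,0)$-procedure with $T\le5\ell$, whose advice is the two starting indices. Projecting its output on the unit ball of the prediction norm gives $\mathbb ER\le5\epsilon$.

Thus consider procedures with $T\ge5\ell$ and with $T$ and $D$ polynomial in $\ell$. Once $\bar n$ exceeds $p_0+q_0$ by logarithmic factors, accurate prediction by such procedures is possible exactly when $\bar n$ exceeds $n^*$, again up to logarithmic factors. This statement involves no conjecture. Theorem 2 is not, however, a lower bound for all polynomial-time algorithms.

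## 4. The Origin of the Threshold

### 4.1. Progress above the threshold

Tracking the correlation of each factor from step to step is familiar from the analysis of iterative rank-one estimation (Fletcher and Rangan (2018)). We need a version for arbitrary covariances and very small correlations. The first two lemmas are stated for rows, with the index 1 dropped. Let

$$H=\Sigma\{\Sigma+(p/s)I\}^{-1},\qquad a=\Sigma^{1/2}\alpha.$$

**Lemma 1.** *Fix a nonempty $S\subseteq\{1,\ldots,p_0\}$ and put $\omega(S)=\sum_{j\in S}\omega_j$. Let $\tilde\alpha_S$ be the part of the sum in (2.1) with $j\in S$, and let $w_S=\tilde\alpha_S/\|\tilde\alpha_S\|_\Sigma$. With probability at least $1-C\eta$,*

$$\|w_S\|_1^2\le\eta^{-4}|S|,\qquad\mathrm{cor}^2(w_S,\alpha)\ge\eta^5\omega(S).$$

*If $F(s)\ge\omega_1/\eta$, then $a^THa\ge\eta^3F(s)/2$ with probability at least $1-C\eta$.*

Put $\bar m=m/(2+\sigma^2)$.

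**Lemma 2.** *Fix $\alpha,\beta$ and $v$ with $\nu=\|v\|_{\Sigma_2}\in[1,2]$, and put $\gamma=\mathrm{cor}(v,\beta)$. Suppose that $s\ge1$ and $\bar m\gamma^2\ge\eta^{-11}s$. Each of the following holds for (2.3) with probability at least $1-C\eta$.*

*(a) If $a^THa\ge\eta^3F(s)/2$, the penalty $(p/s)\|w\|^2$ gives $\mathrm{cor}^2(u,\alpha)\ge\eta^7F(s)$.*

*(b) Let $0<x\le1$. Suppose some $w_0$ has $\|w_0\|_\Sigma=1$, $\|w_0\|_1^2\le2\eta^{-4}sx$ and $\mathrm{cor}^2(w_0,\alpha)\ge\eta^5x$. Then the penalty $\eta^4\|w\|_1^2/(8sx)$ gives $\mathrm{cor}^2(u,\alpha)\ge\eta^7x$.*

*(c) If $\|\alpha\|_1^2\le\eta^{-4}s$, the penalty $\eta^5\|w\|_1^2/s$ gives $\|\nu u-\gamma\alpha\|_\Sigma^2\le C\eta\gamma^2$.*

The next lemma shows that one of the four available steps always makes progress.

**Lemma 3.** *Let $N\ge n^*$, $2N\omega_{21}\le s\le p_0$ and $2N\omega_{11}\le t\le q_0$. Then*

$$\max\{F_1(s),G_1(s)\}\ge\frac t{8N}\qquad\text{or}\qquad\max\{F_2(t),G_2(t)\}\ge\frac s{8N}.$$

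### 4.2. The barrier below the threshold

With $a=\Sigma_1^{1/2}\alpha$ and $b=\Sigma_2^{1/2}\beta$, the model becomes

$$Y_i=a^TZ_ib+\varepsilon_i.\tag{4.1}$$

A $(T,D)$-procedure for (1.1) yields one for (4.1), with output $\Sigma_1^{1/2}\hat\Theta\Sigma_2^{1/2}$. We prove a lower bound for (4.1) under a general prior. Its hypothesis is an overlap condition of the kind introduced for testing by Bandeira et al. (2022).

**Theorem 3.** *Let $(a,b)$ be any random pair of unit vectors, and let $(a',b')$ be an independent copy. Suppose that $\tau_1,\tau_2>0$ and*

$$\mathbb E\exp(\tau_1|a^Ta'|+\tau_2|b^Tb'|)\le e^\psi,\qquad\psi\ge\max\{1,T,\log(\tau_1\tau_2)\}.\tag{4.2}$$

*For each $\epsilon\in(0,1/2)$ there is $c_\epsilon>0$, depending only on $\epsilon$, such that if $D\ge1$ and*

$$\psi\le c_\epsilon\min(\tau_1,\tau_2),\qquad\bar nD^3\psi\le c_\epsilon\tau_1\tau_2,\tag{4.3}$$

*then every $(T,D)$-procedure for (4.1) has $\mathbb E\|\hat\Theta-ab^T\|^2\ge1-\epsilon$.*

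**Lemma 4.** *For $s>0$ and $\epsilon\in(0,1/2)$, there is an event for the variables in (2.1) with probability at least $1-\epsilon$ and the following property. Independent copies $a,a'$, each conditioned on the event, satisfy*

$$\mathbb E\exp(\tau|a^Ta'|)\le4e^{\psi_1(s)},\qquad\tau=c'_\epsilon s/\ell,$$

*where $c'_\epsilon\in(0,1)$ depends only on $\epsilon$.*

Under (4.3) the signal may be detectable, and a small part of it may be learnable. A direct comparison with pure noise therefore fails. Our approach is to reveal the learnable part first.

An *extended scheme* begins with stage (a) and runs $r_0$ rounds of stage (b) on the $Z_i$. After the answers in round $r$, it also receives the hints

$$\delta_{1r}^{1/2}a+g_{1r},\qquad\delta_{2r}^{1/2}b+g_{2r}.$$

Here the $g_{kr}$ are fresh standard normal vectors, and the $\delta_{kr}\ge0$ are fixed numbers with $\sum_r\delta_{kr}\le\tau_k/4$. Let $U_r$ and $V_r$ be the orthogonal projections on the spans of the vectors $u$ and $v$ chosen in the first $r$ rounds.

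**Lemma 5.** *Assume (4.2) and put $\chi_k=200\psi/\tau_k$. If $r_0\le2\psi$, $\chi_1+\chi_2\le1/4$ and $2\bar n\chi_1\chi_2\le\psi$, then every extended scheme satisfies*

$$\mathbb P(\|U_{r_0}a\|^2\le\chi_1,\ \|V_{r_0}b\|^2\le\chi_2)\ge1-e^{-\psi}.$$

Bounding adaptive queries by truncated likelihood ratios follows Simchowitz, El Alaoui and Recht (2018). Conditioning on successive matrix-vector products goes back to Bolthausen (2014). The use of Gaussian hints to weaken posterior dependence comes from stochastic localization (Eldan (2020); El Alaoui and Montanari (2022)). The hints give only a total variation bound, and the last lemma converts it into a bound on all overlap moments.

**Lemma 6.** *Let $w$ be a bounded random vector, $w'$ an independent copy, and $g$ an independent standard normal vector. Let $\Delta$ be the total variation distance between $2w+g$ and $g$. For $\eta\in(0,1)$ there is a set $\mathcal S$ with $\mathbb P(w\notin\mathcal S)\le2(\eta+\Delta)$ and*

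$$\mathbb E[(w^Tw')^d1\{w,w'\in\mathcal S\}]\le2\,d!/\eta,\qquad d=0,1,2,\ldots.$$

## 5. Examples

The spectral part of $\psi_k(s)$ is $\sum_l\phi(s\pi_{kl})$, where $\phi(x)=x^2/(1+x)$ is convex. Hence $n^*$ cannot increase when either spectrum becomes more spread out in the sense of majorization. For given dimensions and profiles, independent covariates have the largest threshold.

**Short-range dependence.** Suppose that the profiles are flat and that $\Sigma_1,\Sigma_2$ have bounded operator norms, as for autoregressive correlations with a fixed parameter. Then $\psi_1(s)\asymp s^2/p$ and $\psi_2(t)\asymp t^2/q$ on the range in (2.2), so

$$n^*\asymp\min(p_0,\sqrt p)\,\min(q_0,\sqrt q).$$

For $p_0\le\sqrt p$ and $q_0\le\sqrt q$, the threshold is of the same order $p_0q_0$ as after vectorization.

**A common factor.** Suppose that the top $k$ eigenvalues of $\Sigma_2$ carry a share $\varrho$ of its trace. By convexity, $\psi_2(t)\ge t^2\varrho^2/(k+t\varrho)$. Therefore

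$$\frac t{1+\psi_2(t)}\le\min\Big(t,\ \frac k{t\varrho^2}+\frac1\varrho\Big)\le\frac{2\sqrt k}\varrho,\qquad\text{so}\qquad n^*\le\frac{2p_0\sqrt k}\varrho.$$

This holds for every $\Sigma_1$ and all profiles. One strong factor on one side is enough for Theorem 1 to reach the parameter count up to logarithms.

For a two-sided bound, take $\Sigma_1=I$, equicorrelated columns with correlation $\varrho>0$, flat profiles, $p_0\le\sqrt p$ and $q_0\le\sqrt q$. Then $1+\psi_1(s)+\psi_2(t)\asymp1+t\varrho$, which gives

$$n^*\asymp p_0\min(q_0,1/\varrho).$$

**Many factors on both sides.** Suppose that the top $k$ eigenvalues carry a share of at least $\varrho$ on each side. Applying the convexity bound to the larger of $s$ and $t$ gives

$$n^*\le k/\varrho^2+\max(p_0,q_0)/\varrho.$$

For fixed $\varrho$, the number of factors may therefore be as large as $p_0+q_0$. Nothing is required of the loadings.

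**Power-law spectra.** Take $\Sigma_1=\Sigma_2$, $p_0=q_0=k$ and flat profiles. Since $s^2/\{1+\psi_1(s)\}$ is increasing on $(0,k]$, we have $n^*\asymp k^2/\{1+\psi_1(k)\}$. If $\pi_{1l}\propto l^{-\xi}$ for a fixed $\xi\in(1/2,1)$, summation gives $1+\psi_1(k)\asymp1+(kp^{\xi-1})^{1/\xi}$. Hence

$$n^*\asymp\min\{k^2,\ k(p/k)^{1/\xi-1}\}.$$

## 6. Discussion

For generic sparse coefficients, the gain that alternating and low-degree methods can draw from the bilinear structure is determined by (2.2). The estimator that attains it keeps the alternating form of the structured Lasso but adds ridge steps. These collect signal along directions of high variance before any single coordinate can be selected.

The results have three limits. First, Theorem 1 is an average-case statement, and coefficients placed in an uncorrelated block gain nothing from factors elsewhere. Second, the logarithmic factors are large, and we make no claim about the practical performance of the enumeration in Section 2. Third, Theorem 2 concerns $(T,D)$-procedures. Whether $n^*$ is also the threshold for all polynomial-time algorithms remains open, as does the case of covariances that are not Kronecker products.

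## Appendix: Proofs

We use the following facts. Throughout, $\eta$ is smaller than any absolute constant required.

(F1) If $A\ne0$ is positive semidefinite and $g$ is standard normal, then $\mathbb P(g^TAg\le x\,\mathrm{tr}A)\le\sqrt{ex}$. To see this, apply Markov's inequality to $\mathbb Ee^{-\lambda g^TAg}\le(1+2\lambda\,\mathrm{tr}A)^{-1/2}$ with $\lambda=1/(2x\,\mathrm{tr}A)$.

(F2) A normal variable $\xi$ with mean $\mu$ and any variance has $\mathbb P(|\xi|<\eta|\mu|)\le\eta$ for $\eta\le1/2$. Indeed, its density on $[-|\mu|/2,|\mu|/2]$ is at most $1/(2|\mu|)$.

(F3) (Raskutti, Wainwright and Yu (2010).) If $W$ has $m$ independent $N(0,\Sigma)$ rows and $\Sigma$ has unit diagonal, then with probability at least $1-Ce^{-cm}$,

$$\|w\|_\Sigma\le4\|Ww\|/\sqrt m+36\sqrt{(\log p)/m}\,\|w\|_1\quad\text{for all }w.$$

(F4) (Koltchinskii and Lounici (2017).) The second moment matrix $\hat A$ of $m$ independent $N(0,A)$ vectors, with $\|A\|_{\rm op}\le1$, satisfies $\mathbb E\|\hat A-A\|_{\rm op}\le C\{(\mathrm{tr}A/m)^{1/2}+\mathrm{tr}A/m\}$.

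(F5) (Gross (1975).) A law with density $L$ relative to the standard Gaussian has relative entropy at most $\frac12\mathbb E_L\|\nabla\log L\|^2$. The operator that multiplies the Hermite component of degree $d$ by $x^d$, where $0\le x\le1$, is a contraction from $L^{1+x^2}$ to $L^2$. A polynomial of degree at most $D$ has $\|f\|_{L^k}\le(k-1)^{D/2}\|f\|_{L^2}$ for $k\ge2$.

### A.1. Proof of Lemma 1

Put $d_i=\Sigma^{1/2}e_i$, $\tilde a=\Sigma^{1/2}\tilde\alpha$ and $\tilde a_S=\Sigma^{1/2}\tilde\alpha_S$. The $d_i$ are unit vectors, and $\mathbb Ed_{I_j}d_{I_j}^T=\Sigma/p$.

Given the locations, $\|\tilde a_S\|^2$ is a Gaussian quadratic form with trace $\omega(S)$. Given also the amplitudes in $S$, the variable $\tilde a_S^T\tilde a$ is normal with mean $\|\tilde a_S\|^2$. By (F1), (F2) and Markov's inequality, with probability at least $1-5\eta$,

$$\|\tilde a_S\|^2\ge\eta^2\omega(S),\quad|\tilde a_S^T\tilde a|\ge\eta\|\tilde a_S\|^2,\quad\|\tilde a\|^2\le\eta^{-1},\quad\|\tilde\alpha_S\|_1\le\eta^{-1}\{|S|\omega(S)\}^{1/2}.$$

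These give the first assertion.

Given the locations, the quadratic form $\tilde a^TH\tilde a$ has trace $\sum_j\omega_jd_{I_j}^THd_{I_j}$. This trace has mean $\mathrm{tr}(H\Sigma)/p=F(s)$ and variance at most $\omega_1F(s)\le\eta F(s)^2$. It is therefore at least $F(s)/2$ with probability at least $1-4\eta$. Now apply (F1) with $x=\eta^2$ and divide by $\|\tilde a\|^2\le1/\eta$. ∎

### A.2. Proof of Lemma 2

We may assume $\gamma>0$. The vectors $z_i=Z_i\Sigma_2^{1/2}v/\nu$ are standard normal, and

$$Y_i=\gamma a^Tz_i+\xi_i,\tag{A.1}$$

where $\xi_i$ is normal and independent of $z_i$, and $\mathrm{var}(Y_i)=2+\sigma^2$. Let $W$ have rows $(\Sigma^{1/2}z_i)^T$. Then $\hat w=\nu u$ minimizes $\|Y-Ww\|^2/m$ plus $\lambda$ times the relevant squared norm. Here $\lambda$ is between one quarter of the stated penalty coefficient and that coefficient.

*Part (a).* Put $y=Y/\sqrt{2+\sigma^2}$, $\bar\gamma=\gamma/\sqrt{2+\sigma^2}$ and $\Omega=I-\bar\gamma^2aa^T\succeq I/2$. Given $y$, the $z_i$ are independent $N(\bar\gamma y_ia,\Omega)$ vectors. An orthogonal transformation of the sample shows that

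$$z=\sum_iy_iz_i/\|y\|\sim N(\mu a,\Omega),\qquad\mu=\bar\gamma\|y\|,$$

and that $A=\sum_iz_iz_i^T-zz^T$ is independent of $z$ and Wishart with $m-1$ degrees of freedom and scale $\Omega$. By the Sherman–Morrison formula, $\Sigma^{1/2}\hat w$ is a positive multiple of $\hat Hz$, where

$$\hat H=\Sigma^{1/2}(\Sigma^{1/2}A\Sigma^{1/2}/m+\lambda I)^{-1}\Sigma^{1/2}=H^{1/2}\Big\{H^{1/2}\frac AmH^{1/2}+\frac{\lambda s}p(I-H)\Big\}^{-1}H^{1/2}.$$

We have $\mathrm{tr}H\le s\le\eta^{11}m$. By (F4), $\|H^{1/2}(A/m-\Omega)H^{1/2}\|_{\rm op}\le1/8$ with probability at least $1-\eta$. The matrix in braces then has eigenvalues in $[1/8,9/8]$, so $H/2\preceq\hat H\preceq8H$. Also $\mu^2\ge\eta^{-11}s/2$ with probability at least $1-\eta$.

Write $h=a^THa$. On these events, $a^T\hat H^2a\le64h$ and

$$\mathrm{tr}\hat H^2\le64\,\mathrm{tr}H^2\le64sF(s)\le\mu^2h.$$

Given $y$ and $A$, Markov's inequality and (F2) show that, with probability at least $1-2\eta$,

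$$\|\hat Hz\|^2\le65\mu^2h/\eta,\qquad|a^T\hat Hz|\ge\eta\mu h/2.$$

The squared correlation is thus at least $\eta^3h/260\ge\eta^7F(s)$.

*Parts (b) and (c).* Put $\Delta^2=C/(\eta\bar m)$, so that $\ell/m\le\Delta^2\le C\eta^{10}\gamma^2/s$. By Bernstein's inequality, with probability at least $1-\eta$,

$$\|W^TY/m-\gamma\Sigma\alpha\|_\infty\le\Delta,\qquad\|W^T\xi/m\|_\infty\le\Delta.$$

Define $\mathcal N(w)^2=\|Ww\|^2/m+\lambda\|w\|_1^2$. In both parts $\Delta^2\le\lambda$, so (F3) gives $\|w\|_\Sigma\le40\mathcal N(w)$ for all $w$.

In (b), $\Delta^2/\lambda\le C\eta^6\gamma^2x$, and $\mathcal N(w_0)\le2$ with probability at least $1-\eta$. Up to a constant, the criterion is $\mathcal N(w)^2-2Y^TWw/m$. Hence $\hat w$ maximizes the ratio $Y^TWw/\{m\mathcal N(w)\}$. For every $w\ne0$, this ratio is within $\Delta/\sqrt\lambda$ of $\gamma\alpha^T\Sigma w/\mathcal N(w)$. Comparison with $\pm w_0$ shows that $\hat w\ne0$ and

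$$\frac{\gamma\alpha^T\Sigma\hat w}{\mathcal N(\hat w)}\ge\frac{\gamma(\eta^5x)^{1/2}}2-\frac{2\Delta}{\sqrt\lambda}\ge\frac{\gamma(\eta^5x)^{1/2}}4.$$

Therefore $\mathrm{cor}(\hat w,\alpha)\ge(\eta^5x)^{1/2}/160$, which proves (b).

In (c), put $\delta=\hat w-\gamma\alpha$. Optimality gives

$$\|W\delta\|^2/m+\lambda\|\hat w\|_1^2\le2\Delta\|\delta\|_1+\lambda\gamma^2\|\alpha\|_1^2.$$

Since $\|\hat w\|_1^2\ge\|\delta\|_1^2/2-\gamma^2\|\alpha\|_1^2$, it follows that

$$\mathcal N(\delta)^2\le C(\Delta^2/\lambda+\lambda\gamma^2\|\alpha\|_1^2)\le C\eta\gamma^2.$$

Together with $\|\delta\|_\Sigma\le40\mathcal N(\delta)$, this proves (c). ∎

### A.3. Proofs of Lemma 3, Theorem 1 and Corollary 1

**Proof of Lemma 3.** It suffices to show that $\psi_1(s)+\psi_2(t)\ge st/(2N)$. If $st\ge2N$, this follows directly from (2.2).

Otherwise put $k=\{2N/(st)\}^{1/2}>1$. Then $ks\le2N/t\le1/\omega_{11}\le p_0$, so $G_1(ks)=0$. Likewise $kt\le q_0$ and $G_2(kt)=0$. Applying (2.2) at $(ks,kt)$ gives

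$$1\le ksF_1(ks)+ktF_2(kt)\le k^2\{sF_1(s)+tF_2(t)\},$$

which is the required bound. ∎

**Proof of Theorem 1.** We exhibit one successful run. Let $N,\hat p,\hat q$ be the smallest powers of two that are at least $n^*+p_0+q_0$, $p_0$ and $q_0$, respectively. Then $N\le4pq$ and $\bar m\ge2\eta\bar n\ge\eta^{-20}N$.

Start with $s$ and $t$ equal to the largest powers of two not exceeding $\eta^{-2}N\omega_{21}$ and $\eta^{-2}N\omega_{11}$, respectively. Both lie between 1 and $pq/\eta^3$. Take for $i$ and $j$ the locations of the first terms of $\tilde\alpha$ and $\tilde\beta$. We maintain

$$\mathrm{cor}^2(v,\beta)\ge\eta^9s/N,\qquad\mathrm{cor}^2(u,\alpha)\ge\eta^9t/N.\tag{A.2}$$

This holds initially by Lemma 1 with $S=\{1\}$. It implies the sample size condition of Lemma 2 for either kind of step. Each rescaling gives $\nu\in[1,2]$ with probability at least $1-2e^{-cm}$.

While $s\le p_0$ and $t\le q_0$, Lemma 3 applies. By symmetry, suppose that its first alternative holds, and put $x=t/(8N)$. The initial value of $t$ ensures $x\ge\omega_{11}/\eta$.

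- If $F_1(s)\ge x$, make the ridge row step and use Lemmas 1 and 2(a).
- Otherwise $G_1(s)\ge x$. Let $S$ be the shortest initial segment with $\omega(S)\ge x$. All its weights exceed $1/s$, and $\omega(S)\le2x$, so $|S|\le2sx$. Make the Lasso row step and use Lemmas 1 and 2(b) with $w_0=w_S$.

In both cases the new squared correlation is at least $\eta^7x\ge2\eta^9t/N$. Thus (A.2) still holds after $t$ is doubled.

This schedule is nonrandom and ends within $\log_2(4p_0q_0)\le3\ell$ steps. By symmetry, suppose that it ends with $s>p_0$, so that $s\ge\hat p$. Lemma 1 with $S=\{1,\ldots,p_0\}$ gives $\|\alpha\|_1^2\le\eta^{-4}\hat p$. By Lemma 2(c), applied with $\hat p$ in place of $s$, the final row step gives $1-\gamma'^2\le C\eta$, where $\gamma'=\mathrm{cor}(u,\alpha)$. Lemma 2(c) then applies to the final column step. With $\nu'=\|u\|_{\Sigma_1}$ after rescaling,

$$R(uv^T)=1-\gamma'^2+\|\nu'v-\gamma'\beta\|_{\Sigma_2}^2\le C\eta.\tag{A.3}$$

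Each step uses fresh batches, so the total failure probability is at most $C\ell\eta$.

It remains to analyze the selection. On the reserved batch, consider a candidate with loss $R$. Its mean squared error, minus that of $\alpha\beta^T$, equals

$$R\,\overline{g^2}-2\sqrt R\,\overline{g\varepsilon}.$$

Bars denote batch averages, the errors include the added noise, and the $g_i$ are standard normal and independent of the errors. The logarithm of the number of candidates is at most $C/\eta$. By Bernstein's inequality, with probability at least $1-\eta$, all candidates have $\overline{g^2}\in[1/2,2]$ and $|\overline{g\varepsilon}|\le C(\eta\bar m)^{-1/2}\le\eta$. Comparison with (A.3) gives $R(\hat\Theta)\le C\eta$. Taking $C_0$ large completes the proof. ∎

**Proof of Corollary 1.** If $R(uv^T)\le1/4$, both factors have squared correlation at least $3/4$ with their targets. Split the second sample into $2K$ batches of size $m=\lfloor n/(2K)\rfloor$, and add no noise. In step $j$, use the penalty $\lambda_j\|w\|_1$, where

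$$\lambda_j^2=C(2\sigma^2+2^{-j-1})\log(pqK/\epsilon)/m.$$

Suppose that the factor held fixed in step $j$ has $1-\gamma^2\le4\zeta\sigma^2+2^{-j-1}$, as is true for $j=1$. Then $\gamma^2\ge1/2$, and the error in (A.1) has variance $\sigma^2+1-\gamma^2\le2\sigma^2+2^{-j-1}$.

Consider a row step, and put $\delta=\nu u-\gamma\alpha$. With probability at least $1-\epsilon/K$, the rescaling succeeds, (F3) holds, and the basic Lasso inequality (Bickel, Ritov and Tsybakov (2009)) gives

$$\|\delta\|_1\le4(p_0/\kappa)^{1/2}\|\delta\|_\Sigma,\qquad\|W\delta\|^2/m\le2\lambda_j\|\delta\|_1.$$

With (F3), these imply $\|\delta\|_\Sigma^2\le\zeta(2\sigma^2+2^{-j-1})$. The new factor therefore has $1-\mathrm{cor}^2\le2\|\delta\|_\Sigma^2\le4\zeta\sigma^2+2^{-j-2}$, which continues the induction. At step $K$, the identity in (A.3) gives the result. ∎

### A.4. Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** Use the notation of Section A.1, and write $\bar\Sigma=\Sigma/p$ and $\psi=\psi_1(s)$. Let $P$ project on the eigenvectors of $\bar\Sigma$ with eigenvalues at most $1/s$. Decompose $\tilde a=h+w$, where

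$$w=P\sum_{j:\,s\omega_j\le1}\omega_j^{1/2}g_jd_{I_j}.$$

Then

$$\mathbb E\|h\|^2\le G(s)+\sum_{s\pi_l>1}\pi_l\le\frac{2\psi}s,\qquad\mathbb Ew^T\bar\Sigma w\le\sum_{s\pi_l\le1}\pi_l^2\le\frac{2\psi}{s^2}.$$

Let $x$ be a fixed vector with $\max_i(x^TPd_i)^2\le s$. Since $e^z\le1+2z$ on $[0,1/2]$,

$$\mathbb Ee^{x^Tw}=\prod_{j:\,s\omega_j\le1}\mathbb E\exp\{\omega_j(x^TPd_{I_j})^2/2\}\le\exp(x^TP\bar\Sigma Px).\tag{A.4}$$

For $x=\pm\sqrt s\,d_i$, the right side is at most $e$. Combine this with a union bound, Markov's inequality and (F1). For a constant $A\ge1$ depending only on $\epsilon$, the event

$$\|\tilde a\|^2\ge\frac1A,\qquad\|h\|^2\le\frac{A\psi}s,\qquad w^T\bar\Sigma w\le\frac{A\psi}{s^2},\qquad\max_i|d_i^Tw|\le\frac{A\ell}{\sqrt s}$$

has probability at least $1-\epsilon\ge1/2$.

Condition two independent copies on this event, and put $\lambda=s/(A\ell)$. Clearly $\lambda|h^Th'|\le\psi$. Applying (A.4) with $x=\pm\lambda w'$ gives $\mathbb Ee^{\pm\lambda w^Tw'}\le2e^\psi$. The kernel $e^{\lambda x^Tx'}$ is positive definite, so for fixed $h$ the Cauchy–Schwarz inequality gives

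$$\mathbb E_{w'}e^{\pm\lambda h^Tw'}\le e^{\lambda\|h\|^2/2}(\mathbb Ee^{\lambda w^Tw'})^{1/2}\le2e^\psi.$$

Hölder's inequality over the four terms of $\tilde a^T\tilde a'$ now yields $\mathbb E\exp(\pm\lambda\tilde a^T\tilde a'/4)\le2e^\psi$. Since $|a^Ta'|\le A|\tilde a^T\tilde a'|$, the claim holds with $\tau=\lambda/(4A)$. ∎

**Proof of Theorem 2, given Theorem 3.** Choose $s,t$ at which the ratio in (2.2) is at least $n^*/2$. Condition the two factors on the events of Lemma 4, with

$$\tau_1=c'_\epsilon s/\ell\le p_0,\qquad\tau_2=c'_\epsilon t/\ell\le q_0.$$

Then (4.2) holds with

$$\psi=\psi_1(s)+\psi_2(t)+T+\ell+3\le4(T+\ell)\{1+\psi_1(s)+\psi_2(t)\}.$$

Consequently,

$$\frac{\tau_1\tau_2}\psi\ge\frac{(c'_\epsilon)^2n^*}{8\ell^2(T+\ell)}\ge\frac{(c'_\epsilon)^2C_\epsilon}8D^3(\bar n+\tau_1+\tau_2).$$

For large $C_\epsilon$, this gives both parts of (4.3). Since the loss is nonnegative, $\mathbb ER\ge(1-\epsilon)^3$. Replace $\epsilon$ by $\epsilon/3$. ∎

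### A.5. Proofs of Lemmas 5 and 6

Here and in Section A.6, put

$$\rho=(1+\sigma^2)^{-1/2},\qquad y_i=\rho Y_i,\qquad\theta=\rho ab^T.$$

Given $(a,b)$, the variable $y_i$ is $\langle Z_i,\theta\rangle$ plus independent $N(0,1-\rho^2)$ noise, so it is standard normal. The answers in the first $r$ rounds are equivalent to the matrices $\Pi_rZ_i$, where

$$\Pi_rZ=Z-(I-U_r)Z(I-V_r)$$

defines an orthogonal projection. Let $\mathcal F_r$ be the information after round $r$, including the hints and the internal randomness of the scheme.

Each $\Pi_r$ is determined by $\mathcal F_{r-1}$. By induction on $r$, the conditional law of the $Z_i$, given $(a,b)$ and the observations so far, is the same Gaussian law as if the projections had been fixed in advance.

**Proof of Lemma 5.** Let $\mathcal A_r$ be the event that $\|U_ra\|^2\le\chi_1$ and $\|V_rb\|^2\le\chi_2$. These events decrease with $r$, and $\mathcal A_0$ is certain. On $\mathcal A_r$ we have $\|\Pi_r\theta\|^2\le1/4$.

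Fix $r<r_0$. Introduce two further hints that the scheme does not see,

$$\xi_1=(\tau_1/4)^{1/2}a+g_1,\qquad\xi_2=(\tau_2/4)^{1/2}b+g_2.$$

Let $\mathcal B$ be the event $\|U_{r+1}\xi_1\|^2+\|V_{r+1}\xi_2\|^2\ge50\psi$. It is determined by $(\mathcal F_r,\xi_1,\xi_2)$. When $\mathcal A_{r+1}$ fails, symmetry of the noise gives $\mathcal B$ conditional probability at least $1/2$. Hence

$$\mathbb P(\mathcal A_r\setminus\mathcal A_{r+1})\le2\,\mathbb P(\mathcal A_r\cap\mathcal B).\tag{A.5}$$

Let $\mathbb Q$ be the law under which $y$, the $Z_i$ and all hints are independent and standard normal, and the advice is independent and uniform. Under $\mathbb Q$, the statistic defining $\mathcal B$ is conditionally chi-squared with at most $4\psi$ degrees of freedom. Thus

$$\mathbb Q(\mathcal B)\le2^{2\psi}e^{-50\psi/4}\le e^{-11\psi}.$$

For fixed $(a,b)$, the law of $(\mathcal F_r,\xi_1,\xi_2)$ restricted to $\mathcal A_r$ has a density $L$ relative to $\mathbb Q$. It is the product of a factor for the advice, a factor for each hint, and

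$$L^{\rm reg}=\prod_{i=1}^n\frac{\varphi_{1-\|\Pi_r\theta\|^2}(y_i-\langle Z_i,\Pi_r\theta\rangle)}{\varphi_1(y_i)},$$

where $\varphi_A$ is the $N(0,A)$ density. For fixed projections this is Bayes' formula. For adaptive ones, the one-round likelihood ratios telescope to the same expression.

Take a second parameter $(a',b')$, and mark its quantities by primes. Let $\Gamma_j$ be the $2\times2$ Gram matrix of $\Pi_j\theta$ and $\Pi_j\theta'$. On $\mathcal A_j\cap\mathcal A_j'$, its off-diagonal entry has absolute value at most

$$k=\rho^2(\chi_2|a^Ta'|+\chi_1|b^Tb'|+\chi_1\chi_2)\le1/2.$$

Therefore $(1+k)I-\Gamma_j\succeq I-\mathrm{diag}(\Gamma_j)$, and the ratio of their determinants is at most $(1+4k/3)^2$. On this event, define

$$M_j=\prod_{i=1}^n\frac{\varphi_{(1+k)I-\Gamma_j}\big(y_i-\langle Z_i,\Pi_j\theta\rangle,\ y_i-\langle Z_i,\Pi_j\theta'\rangle\big)}{\varphi_1(y_i)^2}.$$

Comparing the two Gaussian densities gives

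$$L^{\rm reg}L'^{\,\rm reg}\le(1+4k/3)^nM_r\quad\text{on }\mathcal A_r\cap\mathcal A_r'.$$

Under $\mathbb Q$ and given $\mathcal F_{j-1}$, the increments of the $n$ arguments in $M_j$ are independent $N(0,\Gamma_j-\Gamma_{j-1})$ vectors. For fixed parameters, the event $\mathcal A_j\cap\mathcal A_j'$ is determined by $\mathcal F_{j-1}$. On it, Gaussian convolution gives $\mathbb E_{\mathbb Q}(M_j\mid\mathcal F_{j-1})=M_{j-1}$. Direct integration gives

$$\mathbb E_{\mathbb Q}M_0=(1-k^2)^{-n/2}\le e^{nk/3}.$$

For a hint on $a$ of strength $\delta$, the product of the two likelihood factors has conditional expectation $e^{\delta a^Ta'}$ given everything before it. The same holds for $b$. The product of the advice factors has expectation at most $2^T$. Integrating backwards over the rounds, we obtain

$$\mathbb E_{\mathbb Q}(LL'1_{\mathcal A_r\cap\mathcal A_r'})\le2^T\exp\Big(\frac{\tau_1}2|a^Ta'|+\frac{\tau_2}2|b^Tb'|+2nk\Big).$$

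The assumption $2\bar n\chi_1\chi_2\le\psi$ implies $2\bar n\chi_2\le\tau_1/2$ and $2\bar n\chi_1\le\tau_2/2$. By (4.2), the average of the last display over both parameters is at most $e^{3\psi}$. The Cauchy–Schwarz inequality then gives

$$\mathbb P(\mathcal A_r\cap\mathcal B)\le(e^{3\psi}e^{-11\psi})^{1/2}=e^{-4\psi}.$$

Summing (A.5) over $r$ bounds the failure probability by $4\psi e^{-4\psi}\le e^{-\psi}$. ∎

**Proof of Lemma 6.** The function $L(x)=\mathbb E\exp(w^Tx-\|w\|^2/2)$ is convex, and $\mathbb EL(g)=1$. Hence $E=\{L\le1/\eta\}$ is convex and $\mathbb P(g\in E)\ge1-\eta$. The function $\Phi(x)=\mathbb P(x+g\in E)$ is log-concave, being a convolution of log-concave functions (Prékopa (1973)). Also $\mathbb E\Phi(2w)\ge1-\eta-\Delta$.

Take $\mathcal S=\{x:\Phi(2x)\ge1/2\}$. Markov's inequality gives the stated bound on $\mathbb P(w\notin\mathcal S)$. For $w,w'\in\mathcal S$, log-concavity gives $\Phi(w+w')\ge1/2$. Therefore

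$$\frac1\eta\ge\mathbb E\{L(g)^21_E(g)\}=\mathbb E\{e^{w^Tw'}\Phi(w+w')\}\ge\frac12\mathbb E[e^{w^Tw'}1\{w,w'\in\mathcal S\}].$$

Expand the last exponential. Its term of degree $d$ contributes $\|\mathbb E(w^{\otimes d}1\{w\in\mathcal S\})\|^2/d!$ to the expectation. All these terms are nonnegative, so each is at most $2/\eta$. ∎

### A.6. Proof of Theorem 3

In this proof, $\eta=\epsilon/18$. By multiplying $\psi$ by a constant and reducing $c_\epsilon$, we may assume $\psi\ge800/\eta^2$. For small $c_\epsilon$, (4.3) gives $\chi_1+\chi_2\le\eta$ and $2\bar n\chi_1\chi_2\le\psi$.

*Step 1: a round in which little is learned.* Put

$$J=\lceil\sqrt{200\psi}/\eta\rceil,\qquad\delta_k=\frac{\tau_k}{4J},\qquad\text{so that}\qquad\delta_1\delta_2\ge\frac{c\eta^2\tau_1\tau_2}\psi.\tag{A.6}$$

Write $\hat a_r=\mathbb E(a\mid\mathcal F_r)$ and $\hat b_r=\mathbb E(b\mid\mathcal F_r)$. Construct an extended scheme with $r_0=T+J+1\le2\psi$ rounds. The first $T$ rounds are those of the given procedure. Every later round $r$ queries $\hat a_{r-1}$ and $\hat b_{r-1}$. Rounds $T+1,\ldots,T+J$ carry hints of strengths $\delta_1,\delta_2$, and the other rounds carry none.

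The projection $U_{r_0}$ is determined by $\mathcal F_{r_0-1}$, and its range contains $\hat a_{r_0-1}$. Thus $\hat a_{r_0-1}=\mathbb E(U_{r_0}a\mid\mathcal F_{r_0-1})$. By Lemma 5 and (4.2),

$$\mathbb E\|\hat a_{r_0-1}\|^2\le\chi_1+e^{-\psi}\le2\chi_1,$$

and similarly for $b$. Martingale increments are orthogonal. Hence some nonrandom $r\in\{T+1,\ldots,T+J\}$ satisfies

$$\delta_1\mathbb E\|\hat a_r-\hat a_{r-1}\|^2+\delta_2\mathbb E\|\hat b_r-\hat b_{r-1}\|^2\le\frac{2\delta_1\chi_1+2\delta_2\chi_2}J=\frac{200\psi}{J^2}\le\eta^2.\tag{A.7}$$

Fix this $r$. Let $\mathcal G$ be the information after the answers of round $r$ but before its hints. Put

$$a_\perp=(I-U_r)a,\qquad b_\perp=(I-V_r)b,\qquad B=a_\perp b_\perp^T.$$

*Step 2: the remaining signal has small posterior overlaps.* Let $\xi$ be the projection of the round-$r$ hint for $a$ on the range of $I-U_r$. Given $\mathcal G$, let $L$ be its density relative to the standard Gaussian on that range. Since $(I-U_r)\hat a_{r-1}=0$,

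$$\nabla\log L(\xi)=\delta_1^{1/2}\mathbb E(a_\perp\mid\mathcal G,\xi)=\delta_1^{1/2}\mathbb E\{(I-U_r)(\hat a_r-\hat a_{r-1})\mid\mathcal G,\xi\}.$$

By (A.7), (F5) and Pinsker's inequality, the conditional total variation distance of $\xi$ from that Gaussian has mean at most $\eta/2$.

Apply Lemma 6, conditionally on $\mathcal G$, to $\delta_1^{1/2}a_\perp/2$. This vector lies in the resulting set $\mathcal S_1$ with overall probability at least $1-3\eta$. Define $\mathcal S_2$ in the same way for $\delta_2^{1/2}b_\perp/2$. The construction in Lemma 6 is explicit, so both sets depend measurably on $\mathcal G$.

We also need to control the residuals $e_{ij}=y_i-\langle Z_i,\Pi_j\theta\rangle$. Put $v_j=1-\|\Pi_j\theta\|^2$. Given $(a,b)$ and $\mathcal F_{j-1}$, the variable $e_{ij}$ has mean $(v_j/v_{j-1})e_{i,j-1}$ and variance at most $v_{j-1}-v_j$. It is zero if $v_{j-1}=0$. Summing over the rounds gives $\mathbb E\sum_ie_{ir}^2\le2n$.

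Let $\mathcal E$ be the event that $\mathcal A_r$ holds, the two vectors lie in $\mathcal S_1$ and $\mathcal S_2$, and $\sum_ie_{ir}^2\le2n/\eta$. It is determined by $\mathcal G$ and $(a,b)$, and $\mathbb P(\mathcal E)\ge1-8\eta$.

From now on, condition on $\mathcal G$. Let $\mu$ be the posterior law of $(a,b)$ restricted to $\mathcal E$, without renormalization, and let $|\mu|$ be its mass. Lemma 6 at degree $2d$ and the Cauchy–Schwarz inequality give

$$\iint|\langle B,B'\rangle|^d\,d\mu\,d\mu'\le\frac{2\,(2d)!}\eta\Big(\frac{16}{\delta_1\delta_2}\Big)^d,\qquad d\ge1.\tag{A.8}$$

*Step 3: the unrevealed covariates look like noise at low degree.* Given $(a,b)$ in $\mathcal E$, the matrices $Z_i^\perp=Z_i-\Pi_rZ_i$ are independent. Viewed as vectors in the range of $I-\Pi_r$, they have laws

$$N(z_i\vartheta,\ I-\vartheta\vartheta^T),\qquad z_i=e_{ir}/\sqrt{v_r},\qquad\vartheta=\rho B/\sqrt{v_r}.$$

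Here $v_r\ge3/4$ and $\|z\|^2\le3n/\eta$.

Let $\|\cdot\|_0$ and $\langle\cdot,\cdot\rangle_0$ refer to $L^2$ of the standard Gaussian law for $(Z_1^\perp,\ldots,Z_n^\perp)$. On the Hermite space of degree $d$, the conditional expectation $\mathbb E_{a,b}$ is represented by an element $\Lambda_d$ of that space. In particular, $\Lambda_0=1$. The generating function

$$\mathbb E_{a,b}\exp(\langle x,Z_i^\perp\rangle-\|x\|^2/2)=\exp(z_i\langle x,\vartheta\rangle-\langle x,\vartheta\rangle^2/2)$$

shows that

$$\langle\Lambda_d,\Lambda_d'\rangle_0=\langle\vartheta,\vartheta'\rangle^d\sum_{k_1+\cdots+k_n=d}\ \prod_ih_{k_i}(z_i)h_{k_i}(z_i'),$$

where the $h_k$ are the orthonormal Hermite polynomials. Mehler's formula states that

$$\sum_kx^kh_k(t)^2=(1-x^2)^{-1/2}\exp\{xt^2/(1+x)\}.$$

Taking $x=\eta/(3n)$ and multiplying over $i$ gives

$$\sum_{k_1+\cdots+k_n=d}\ \prod_ih_{k_i}(z_i)^2\le3(3n/\eta)^d.$$

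Hence $|\langle\Lambda_d,\Lambda_d'\rangle_0|\le3(4\bar n/\eta)^d|\langle B,B'\rangle|^d$.

For $d\le2D$ we have $(2d)!\le(16D^2)^d$. Combine these bounds with (A.6), (A.8) and (4.3). If $c_\epsilon$ is small enough, then

$$\iint|\langle B,B'\rangle|\,d\mu\,d\mu'\le\eta^2,\qquad\iint|\langle\Lambda_d,\Lambda_d'\rangle_0|\,d\mu\,d\mu'\le(\eta^2/D)^d\quad(1\le d\le2D).\tag{A.9}$$

*Step 4: the risk.* Put $f=(I-U_r)\hat\Theta(I-V_r)$. Given $\mathcal G$, its entries are polynomials of degree at most $D$ in the $Z_i^\perp$, and

$$\|\hat\Theta-ab^T\|^2\ge\|f-B\|^2.$$

Let $Q^2=\sum_{j,k}\|f_{jk}\|_0^2$. By (F5) with $x=D^{-1/2}$, the Hermite component of degree $d$ of $f_{jk}^2$ has norm at most

$$D^{d/2}\|f_{jk}\|_{L^{2+2/D}}^2\le e^2D^{d/2}\|f_{jk}\|_0^2.$$

Summing over the entries and using (A.9) gives

$$\int\mathbb E_{a,b}\|f\|^2\,d\mu\ge Q^2\Big(|\mu|-e^2\sum_{d\ge1}\eta^d\Big)\ge Q^2(|\mu|-8\eta).$$

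Since $|\langle B,B'\rangle|\le1$, the Cauchy–Schwarz inequality and (A.9) also give

$$\Big|\int\mathbb E_{a,b}\langle f,B\rangle\,d\mu\Big|\le Q\Big\{\sum_{d=0}^D\iint\langle B,B'\rangle\langle\Lambda_d,\Lambda_d'\rangle_0\,d\mu\,d\mu'\Big\}^{1/2}\le2\eta Q.$$

On $\mathcal E$ we have $\|B\|^2\ge1-\chi_1-\chi_2\ge1-\eta$. If $|\mu|\ge1/2$, the conditional risk is therefore at least

$$Q^2/4-4\eta Q+(1-\eta)|\mu|\ge|\mu|-2\eta.$$

If $|\mu|<1/2$, it is at least zero. In either case it is at least $2|\mu|-1-2\eta$. Finally, $\mathbb E|\mu|=\mathbb P(\mathcal E)\ge1-8\eta$, so the risk is at least $1-18\eta=1-\epsilon$. ∎
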